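\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\title{A Short Proof of Asymptotic Normality for the Estimated Impact of New Risk Factors in Survival Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A new biomarker is often judged by how much it improves the discrimination of a survival model. Heller and Devlin measured this improvement by the difference between a concordance probability and its projection, and their main theorem states that a kernel-based estimate of the difference is asymptotically normal. We give a simpler proof. A deterministic inequality shows that the kernel weights are nearly symmetric, so the smoother can be removed and an ordinary U-statistic of degree two remains. The proof covers the original estimate and the entire original bandwidth range, with no trimming and no lower bound on a density. It uses standard smoothness and joint convergence conditions that the original statement omits. Examples show that the statement is false without conditions of both kinds.
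\end{abstract}

\section{Introduction}

Clinical risk models are regularly extended with new biomarkers. Since a marker can be associated with survival and still add little to the ranking of patients, its value is commonly assessed by the change it produces in the concordance probability. A confidence interval for this change requires the limiting distribution of its estimate.

G\"onen and Heller (2005) introduced the model-based concordance probability estimate (CPE), and van Klaveren et al.\ (2016) studied a related measure for model validation. Heller (2021) evaluated new factors in the Brier score by projecting the full model, which avoids fitting a misspecified reduced model. Heller and Devlin (2024) carried this idea to the CPE and estimated the projection by kernel smoothing. Their Theorem 2 asserts that the resulting impact estimate is asymptotically normal.

Their derivation is the only one we know. It smooths the indicator functions with a second bandwidth, using a lemma of Heller (2007), and splits the error into five pairs of terms. It then linearizes the kernel ratio to reach a U-statistic of degree four whose kernel changes with the sample size. None of these steps is needed here. We write the estimate as a U-statistic of degree two plus one remainder, and bound the remainder by exchanging two indices of summation.

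That averaging a kernel regression can undo the smoothing is familiar from semiparametric theory (Newey, 1994). The closest general results are the uniform expansions of Escanciano et al.\ (2014) and Song (2013). Song's conditions, for example, include an index density bounded away from zero and a bandwidth $h$ with $nh^4\to\infty$, whereas the present problem has $nh^4\to0$. We do not use these results. The probabilistic tools in our proof are two textbook tail bounds and the projection of a fixed U-statistic.

\section{Concordance Probability and Its Projection}

Let $T$ be the survival time, $X$ the vector of conventional factors, and $Z$ the vector of new factors. The scale transformation model is
\begin{equation}\label{model}
m(T)=-\beta_0^TX-\gamma_0^TZ+\epsilon ,
\end{equation}
where $m$ is unknown and increasing, and $\epsilon$ is independent of $(X,Z)$ with a known continuous distribution. Fix a horizon $\tau$, and put $M_0=m(\tau)$ and $\pi_0=\Pr(T_1<T_2,\,T_1<\tau)>0$.

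For a parameter value $\eta=(\beta,\gamma,M)$, the risk indices of subject $i$ are
\[
u_i=\beta^TX_i,\qquad v_i=\gamma^TZ_i+M,\qquad r_i=u_i+v_i .
\]
At the true value $\eta_0$, the probability of $\{T_1<T_2,\,T_1<\tau\}$ given the covariates is $\theta(r_1,r_2)$, where
\[
\theta(r,r')=\Pr[\epsilon_1-r<\min(\epsilon_2-r',0)]
\]
is a known function. With the indices evaluated at $\eta_0$, the impact of the new factors is
\[
\xi=\Pr(r_1>r_2\mid T_1<T_2,\,T_1<\tau)-\Pr(u_1>u_2\mid T_1<T_2,\,T_1<\tau).
\]
The first term is the concordance probability and the second is its projection.

Let $\phi$ be the standard normal density, and define the Nadaraya--Watson weights by
\begin{equation}\label{weights}
d(s)=\sum_k\phi\Big(\frac{s-u_k}{h}\Big),\qquad
t_{ik}=\frac{|u_i-u_k|}{h},\qquad
w_{ik}=\frac{\phi(t_{ik})}{d(u_i)} ,
\end{equation}
so that $\sum_kw_{ik}=1$. Given estimates $\hat\eta$ and $\hat\pi$, the impact estimate of Heller and Devlin (2024) is $\hat\xi=K_n-K_n^{[P]}$, where
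\begin{align*}
K_n&=\frac{1}{n(n-1)\hat\pi}\sum_{i,j}I(r_i>r_j)\,\theta(r_i,r_j),\\
K_n^{[P]}&=\frac{1}{n(n-1)\hat\pi}\sum_{i,j}I(u_i>u_j)\sum_{k,l}w_{ik}w_{jl}\,\theta(u_i+v_k,u_j+v_l).
\end{align*}
Here all indices, including those inside the weights, are evaluated at $\hat\eta$. Censoring enters only through $\hat\eta$ and $\hat\pi$.

\section{Asymptotic Distribution of the Impact Estimate}

\noindent{\it 3.1 Removing the Smoother}

\medskip\noindent
For a function $F$ of the covariates of two subjects, write $U_nF=[n(n-1)]^{-1}\sum_{i\ne j}F(i,j)$. Define
\begin{align*}
H_\eta(i,j)&=\{I(r_i>r_j)-I(u_i>u_j)\}\,\theta(r_i,r_j),\\
R_n(\eta)&=\frac1{n(n-1)}\sum_{i,j,k,l}I(u_i>u_j)\,w_{ik}w_{jl}\,\{\theta(u_i+v_k,u_j+v_l)-\theta(r_i,r_j)\}.
\end{align*}
The proof starts from the identity
\begin{equation}\label{split}
\hat\pi\hat\xi=U_nH_{\hat\eta}-R_n(\hat\eta).
\end{equation}
Let $\Psi(\eta)=EH_\eta(1,2)$, so that $\Psi(\eta_0)=\pi_0\xi$, and let
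\[
\psi_i=E[H_{\eta_0}(i,j)+H_{\eta_0}(j,i)\mid X_i,Z_i]-2\pi_0\xi\quad(j\ne i),
\qquad \bar\psi=n^{-1}\sum_i\psi_i .
\]

\bigskip\noindent{\bf Theorem 1:}\newline
Suppose that model (\ref{model}) and conditions (C1)--(C6) of the supplement hold. In particular, $h$ may be any sequence with $nh^2\to\infty$ and $nh^4\to0$. Then $R_n(\hat\eta)=o_p(n^{-1/2})$, the function $\Psi$ is differentiable at $\eta_0$ with gradient $\dot\Psi$, and
\begin{equation}\label{linear}
\hat\xi-\xi=\pi_0^{-1}\big\{\bar\psi+\dot\Psi^T(\hat\eta-\eta_0)-\xi(\hat\pi-\pi_0)\big\}+o_p(n^{-1/2}).
\end{equation}
Consequently,
\[
n^{1/2}\big[K_n-K_n^{[P]}-\xi\big]\ \stackrel{D}{\rightarrow}\ N(0,V_K).
\]
The variance is $V_K=\pi_0^{-2}\ell^T\Sigma\ell$, where $\ell=(1,\dot\Psi^T,-\xi)^T$ and $\Sigma$ is the covariance matrix of the normal limit of $n^{1/2}(\bar\psi,\hat\eta-\eta_0,\hat\pi-\pi_0)$.

\bigskip
The proof is in Section S1. The original hypothesis $\gamma_0\ne0$ is not used. As in the original statement, it is not asserted that $V_K>0$.

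The remainder is small because a sum of smoothing residuals satisfies
\[
\sum_{i,k}w_{ik}(y_k-y_i)=\tfrac12\sum_{i,k}(w_{ik}-w_{ki})(y_k-y_i),
\]
which would vanish if the weights were symmetric. Lemma 1 in the supplement bounds their total asymmetry by the total variation of $d$. This variation has order $nh+(n/h)^{1/2}$, and the two bandwidth conditions say exactly that these two terms are $o(n^{3/4})$. That one bound controls both the bias and the fluctuation of $R_n$.

Several ingredients are borrowed. The first part of Lemma 1 is a version of the covering bound for local averages due to Stone (1977) and Devroye and Wagner (1980). Exchanging $i$ and $k$ is the usual detailed balance calculation for reversible Markov chains, and the near symmetry of smoothing matrices has been exploited in image processing (Milanfar, 2013). The expansion of $U_nH_{\hat\eta}$ is of the type established by Randles (1982). We prove it directly by rounding $\hat\eta$ to a grid, a device that goes back to Le Cam. The second part of Lemma 1, and its use here, appear to be new.

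\bigskip\noindent{\it 3.2 Role of the Regularity Conditions}

\medskip\noindent
Conditions (C1)--(C3) are the sampling, derivative and bandwidth conditions of Heller and Devlin (2024). Conditions (C4)--(C6) go beyond their printed list, at three points where their derivation also needs more than is listed.

First, (C4) requires the estimates to be asymptotically normal jointly with covariate averages. The original derivation adds terms with normal limits, which presupposes joint convergence. The condition holds for all asymptotically linear estimates. Under their usual assumptions these include the partial likelihood and Kaplan--Meier estimates and those of Cheng et al.\ (1995, 1997). Marginal normality is not enough. Take $\hat\eta=\eta_0$ and $\hat\pi=\pi_0\pm\bar\psi$, with an independent fair sign. The proof of (\ref{linear}) uses only root-$n$ consistency of the estimates, so the limit is a nonnormal scale mixture whenever $\xi\neq0$ and $\mathrm{var}(\psi_1)>0$.

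Second, (C5) gives a quantitative form to the original assumption of a continuous conventional factor. It yields the differentiability in $\eta$ that the original Taylor expansions take for granted.

Third, (C6) asks for smoothness of the index density and of the regression function being estimated. Uniformity near the true coefficient is customary for an estimated index (Song, 2013, Assumption G2). The density may jump, vanish, or have disconnected support. The original derivation treats its degree four U-statistic as centered at the projected concordance probability, which requires a smoothing bias of $o(n^{-1/2})$. Without smoothness this can fail, and the theorem fails with it.

\bigskip\noindent{\bf Proposition 1:}\newline
Let $X$ have density $1-p$ on $(-1,0)$ and $p$ on $(0,1)$, and let $Z=I(X>0)$. Let $T$ have hazard $e^{X+Z}$, and take $\tau=1$. Suppose that $\hat\eta$ and $\hat\pi$ are consistent, $nh^2\to\infty$, and $nh^4\to0$. If $p<1$ is sufficiently close to one, then $n^{1/2}(\hat\xi-\xi)\to\infty$ in probability.

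\bigskip
This is proved in Section S2. With the usual estimates, the example meets every printed hypothesis of the original theorem, and every hypothesis of Theorem 1 except the regression smoothness in (C6). The original theorem must therefore be read with some smoothness condition. We do not claim that (C4)--(C6) are the weakest possible.

\section{Discussion}

To first order, the kernel smoother has no effect on the impact estimate, and $V_K$ does not depend on the bandwidth. The unsmoothed estimate $U_nH_{\hat\eta}/\hat\pi$ has the same expansion (\ref{linear}), and the proof shows that it does not need (C6). It requires no bandwidth and replaces a fourfold sum by a double sum. We have not compared the two estimates in finite samples, and the validity of the bootstrap is a separate question.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Cheng, S.\,C., Wei, L.\,J. and Ying, Z. (1995). Analysis of transformation models with censored data. {\it Biometrika} 82, 835--845.

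Cheng, S.\,C., Wei, L.\,J. and Ying, Z. (1997). Predicting survival probabilities with semiparametric transformation models. {\it J. Amer. Statist. Assoc.} 92, 227--235.

Devroye, L.\,P. and Wagner, T.\,J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. {\it Ann. Statist.} 8, 231--239.

Escanciano, J.\,C., Jacho-Ch\'avez, D.\,T. and Lewbel, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. {\it J. Econometrics} 178, 426--443.

G\"onen, M. and Heller, G. (2005). Concordance probability and discriminatory power in proportional hazards regression. {\it Biometrika} 92, 965--970.

Heller, G. (2007). Smoothed rank regression with censored data. {\it J. Amer. Statist. Assoc.} 102, 552--559.

Heller, G. (2021). The added value of new covariates to the Brier score in Cox survival models. {\it Lifetime Data Anal.} 27, 1--14.

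Heller, G. and Devlin, S.\,M. (2024). Measuring the impact of new risk factors within survival models. arXiv:2408.02770.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} 19, 293--325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.

McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in Combinatorics}, 148--188. Cambridge University Press.

Milanfar, P. (2013). Symmetrizing smoothing filters. {\it SIAM J. Imaging Sci.} 6, 263--284.

Newey, W.\,K. (1994). The asymptotic variance of semiparametric estimators. {\it Econometrica} 62, 1349--1382.

Randles, R.\,H. (1982). On the asymptotic normality of statistics with estimated parameters. {\it Ann. Statist.} 10, 462--474.

Serfling, R.\,J. (1980). {\it Approximation Theorems of Mathematical Statistics}. Wiley.

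Song, K. (2013). Semiparametric models with single-index nuisance parameters. arXiv:1307.5806.

Stone, C.\,J. (1977). Consistent nonparametric regression. {\it Ann. Statist.} 5, 595--620.

van Klaveren, D., G\"onen, M., Steyerberg, E.\,W. and Vergouwe, Y. (2016). A new concordance measure for risk prediction models in external validation settings. {\it Stat. Med.} 35, 4136--4152.
\par}

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Derivation of Theorem 1}

Let $\mathcal N$ be a sufficiently small ball centered at $\eta_0$. The letters $C$ and $c$ denote positive constants that may change from line to line but do not depend on $n$ or on $\eta\in\mathcal N$.

\begin{itemize}
\item[(C1)] The subjects are independent and identically distributed, and $(X,Z)$ lies in a bounded rectangle.

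\item[(C2)] $\theta$ has bounded first partial derivatives on $Q\times Q$. Here $Q$ is a bounded open interval containing $\beta^Tx+\gamma^Tz+M$ for all $(x,z)$ in the rectangle and all $\eta\in\mathcal N$.

\item[(C3)] $nh^2\to\infty$ and $nh^4\to0$.

\item[(C4)] $n^{1/2}(\hat\eta-\eta_0,\hat\pi-\pi_0)$ and $n^{-1/2}\sum_i\varphi(X_i,Z_i)$ have a joint normal limit with mean zero, for every bounded $\varphi$ with $E\varphi(X,Z)=0$.

\item[(C5)] One component of $X$, say the first, has a nonzero coefficient and a uniformly bounded conditional density given the other components of $(X,Z)$.

\item[(C6)] For $\eta\in\mathcal N$, the density of $u_1$ has total variation at most $C$. For every section $q=\theta(\cdot,r)$ or $q=\theta(r,\cdot)$ with $r\in Q$, the regression function $\mu(a,s)=E[q(a+v_1)\mid u_1=s]$ satisfies
\begin{gather*}
|\mu(a,s)-\mu(a,s')|\le C|s-s'|,\\
|\mu(a,s)-\mu(a,s')-\mu(a',s)+\mu(a',s')|\le C|a-a'|\,|s-s'|
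\end{gather*}
for $a,a',s,s'$ in the support of $u_1$, with $C$ independent of $q$.
\end{itemize}

\noindent
The last two inequalities hold if $\partial_s\mu$ and $\partial_a\partial_s\mu$ are uniformly bounded. By (C2), they also hold if the law of $Z$ given $u_1=s$ is uniformly Lipschitz in $s$ in total variation.

\medskip\noindent
We use three standard results.

\begin{itemize}
\item[(T1)] If $S$ is a function of independent variables, and changing the $k$th variable changes $S$ by at most $c_k$, then $\Pr(|S-ES|\ge t)\le2\exp(-2t^2/\sum_kc_k^2)$ (McDiarmid, 1989).

\item[(T2)] If $|F|\le2$, then $\Pr(|U_nF-EF|\ge t)\le2\exp\{-\lfloor n/2\rfloor t^2/(2EF^2+3t)\}$. This is Bernstein's inequality for U-statistics (Hoeffding, 1963; Serfling, 1980, Section 5.6.1).

\item[(T3)] If $F$ is fixed and bounded with mean zero, then $U_nF=n^{-1}\sum_iF_i+o_p(n^{-1/2})$, where $F_i=E[F(i,j)+F(j,i)\mid X_i,Z_i]$ for $j\neq i$ (Hoeffding, 1948).
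\end{itemize}

\bigskip\noindent{\it Lemma 1:}\newline
Take any real numbers $u_1,\dots,u_n$, any $h>0$, and any half-line $L$. In the notation of (\ref{weights}), put $a_{ik}=I(u_i\in L)\,w_{ik}$ and $J=\int|d'(s)|\,ds$. Then, with an absolute constant $C$,
\[
\text{(a)}\ \ \max_k\sum_iw_{ik}(1+t_{ik})^2\le C,\qquad\quad
\text{(b)}\ \ \sum_{i,k}|a_{ik}-a_{ki}|(1+t_{ik})\le CJ .
\]

\noindent{\it Proof:}\newline
Write $d_i=d(u_i)$. If an interval of length $h$ contains $N$ of the points, each of them has $d_i\ge N\phi(1)$. Their values $1/d_i$ therefore add up to at most $1/\phi(1)$. Summing over consecutive intervals on both sides of any point $s$ gives
\begin{equation}\label{cover}
\sum_i e^{-|u_i-s|/h}/d_i\le C .
\end{equation}
Since $(1+t)^2\phi(t)\le Ce^{-t}$ for $t\geq 0$, part (a) follows by taking $s=u_k$.

Let $\chi_{ik}(s)$ indicate that $s$ lies in the closed interval between $u_i$ and $u_k$. For such $s$ we have $e^{-t_{ik}}=e^{-|u_i-s|/h}e^{-|u_k-s|/h}$, so the square of (\ref{cover}) gives
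\begin{equation}\label{cross}
\sum_{i,k}\chi_{ik}(s)\,\frac{(1+t_{ik})\phi(t_{ik})}{d_id_k}\le C\qquad\text{for every }s.
\end{equation}
Let $s_0$ be the endpoint of $L$, and let $I_i=I(u_i\in L)$. We have $|I_id_k-I_kd_i|\le|d_k-d_i|+d_i|I_i-I_k|$, and $d_i\le J$ because $d$ vanishes at infinity. Hence
\[
|a_{ik}-a_{ki}|=\frac{\phi(t_{ik})}{d_id_k}\,|I_id_k-I_kd_i|
\le\frac{\phi(t_{ik})}{d_id_k}\Big\{\int\chi_{ik}(s)|d'(s)|\,ds+J\chi_{ik}(s_0)\Big\}.
\]
Multiply by $1+t_{ik}$, sum, and apply (\ref{cross}) to obtain (b). \hfill$\Box$

\bigskip\noindent{\it Proof of Theorem 1:}\newline
In the first two steps, $\eta\in\mathcal N$ is fixed.

\medskip\noindent$\bullet$ {\it The size of $J$.}
Let $f$ be the density of $u_1$. Since $Ed(s)=nh\int f(s-ht)\phi(t)\,dt$, condition (C6) gives $\int|Ed'|\le Cnh$. By independence,
\[
\int\mathrm{var}\{d'(s)\}\,ds\le n h^{-2}\int\phi'(s/h)^2\,ds=Cn/h .
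\]
Apply the Cauchy--Schwarz inequality on a fixed bounded interval that extends at least one unit beyond the range of $u_1$ on each side. The rest of the line contributes at most $2n\phi(1/h)\le Cnh$ to $J$. By (C3),
\[
EJ\le C\{nh+(n/h)^{1/2}\}=o(n^{3/4}).
\]
Changing one $u_k$ changes $J$ by at most $4\phi(0)$. Thus (T1) gives $\Pr(J>n^{3/4})\le2\exp(-cn^{1/2})$ for large $n$.

\medskip\noindent$\bullet$ {\it The remainder.}
Condition on $u=(u_1,\dots,u_n)$, and suppose that $J\le n^{3/4}$. The $v_k$ remain independent. For a section $q$ and a half-line $L$, let
\[
S(q,L)=\sum_{i,k}a_{ik}\{q(u_i+v_k)-q(u_i+v_i)\}.
\]
Its conditional mean is $\sum_{i,k}a_{ik}D_{ik}$, where $D_{ik}=\mu(u_i,u_k)-\mu(u_i,u_i)$. By (C6), $|D_{ik}|\le Cht_{ik}$ and $|D_{ik}+D_{ki}|\le Ch^2t_{ik}^2$. Exchanging $i$ and $k$ and using Lemma 1,
\[
2\,|E(S\mid u)|=\Big|\sum_{i,k}(a_{ik}-a_{ki})D_{ik}+\sum_{i,k}a_{ik}(D_{ik}+D_{ki})\Big|
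\le C(hJ+nh^2)=o(n^{1/2}).
\]
The terms of $S$ that contain $v_k$ add up to $\sum_i\{a_{ik}q(u_i+v_k)-a_{ki}q(u_k+v_k)\}$. By (C2) and Lemma 1(a), this is at most $e_k+Ch$ in absolute value, where $e_k=\sum_i|a_{ik}-a_{ki}|\le C$. By Lemma 1(b),
\[
\sum_k(e_k+Ch)^2\le C(J+nh^2)\le Cn^{3/4}.
\]
For each $\varepsilon>0$ and all large $n$, (T1) now gives $\Pr(|S|>\varepsilon n^{1/2}\mid u)\le2\exp(-c\varepsilon^2n^{1/4})$, uniformly in $q$ and $L$.

In the definition of $R_n$, add and subtract $\theta(r_i,u_j+v_l)$. This gives
\[
n(n-1)R_n(\eta)=\sum_{j,l}w_{jl}\,S\big(\theta(\cdot,u_j+v_l),(u_j,\infty)\big)+\sum_iS\big(\theta(r_i,\cdot),(-\infty,u_i)\big).
\]
The coefficients on the right add up to $2n$, and the $2n$ half-lines are determined by $u$. Rounding the fixed argument of a section to a nonrandom grid of mesh $1/n$ in $Q$ changes $S$ by at most $C$. A union bound over $O(n^2)$ pairs $(q,L)$, together with the first step, therefore yields
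\begin{equation}\label{tail}
\sup_{\eta\in\mathcal N}\Pr\{|R_n(\eta)|>\varepsilon n^{-1/2}\}\le Cn^2\exp(-c\varepsilon^2n^{1/4})\qquad\text{for large }n.
\end{equation}

\medskip\noindent$\bullet$ {\it Substitution of $\hat\eta$.}
By (C5), $u_1-u_2$ and $r_1-r_2$ have densities bounded uniformly on $\mathcal N$. Moving $\eta$ by $\delta$ moves every index by at most $C\delta$, so it changes the indicators in $H_\eta(1,2)$ with probability at most $C\delta$. Thus, with $B_\eta(i,j)=I\{\min(|u_i-u_j|,|r_i-r_j|)\le1/n\}$,
\[
E(H_\eta-H_{\eta_0})^2\le C|\eta-\eta_0|,\qquad EB_\eta=EB_\eta^2\le C/n .
\]
Let $\Gamma_n$ consist of the points of a cubic lattice of mesh $n^{-2}$ that lie within $n^{-1/3}$ of $\eta_0$. For $\eta\in\Gamma_n$, apply (T2) to $H_\eta-H_{\eta_0}$ and to $B_\eta$ with $t=\varepsilon n^{-1/2}$. Both tail bounds are at most $2\exp(-c\varepsilon^2n^{1/3})$ for large $n$. Since $\Gamma_n$ has polynomially many points, these bounds and (\ref{tail}) give
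\begin{equation}\label{grid}
\max_{\eta\in\Gamma_n}\Big\{|R_n(\eta)|+|(U_n-E)(H_\eta-H_{\eta_0})|+U_nB_\eta\Big\}=o_p(n^{-1/2}).
\end{equation}

Let $\bar\eta$ be a point of $\Gamma_n$ nearest to $\hat\eta$. With probability tending to one, $|\bar\eta-\hat\eta|\le Cn^{-2}$. On passing from $\bar\eta$ to $\hat\eta$, each value of $\theta$ then changes by $O(n^{-2})$. Each $t_{ik}^2$ changes by $O(n^{-2}h^{-2})=O(1/n)$, so each weight is multiplied by $1+O(1/n)$. The indicators of a pair can change only if $B_{\bar\eta}(i,j)=1$. Therefore $U_nH_\eta$ and $R_n(\eta)$ change by at most $C(1/n+U_nB_{\bar\eta})$, and (\ref{grid}) gives
\begin{equation}\label{plug}
R_n(\hat\eta)=o_p(n^{-1/2}),\qquad
U_nH_{\hat\eta}=U_nH_{\eta_0}+\Psi(\bar\eta)-\Psi(\eta_0)+o_p(n^{-1/2}).
\end{equation}

\medskip\noindent$\bullet$ {\it The delta method.}
Write $H_\eta=I_\eta\theta_\eta$, where $I_\eta$ is the difference of the two indicators. Since $E|I_\eta-I_{\eta_0}|$ and $\sup|\theta_\eta-\theta_{\eta_0}|$ are both $O(|\eta-\eta_0|)$,
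\[
\Psi(\eta)=E[I_{\eta_0}\theta_\eta]+E[I_\eta\theta_{\eta_0}]-\Psi(\eta_0)+O(|\eta-\eta_0|^2).
\]
The Lipschitz function $\theta$ is differentiable almost everywhere, and $(r_1,r_2)$ has a density. The first expectation is therefore differentiable at $\eta_0$, by dominated convergence.

For the second expectation, condition on all covariates of the two subjects except their first components $x_1,x_2$, which then have densities $f_1,f_2\le C$. Write $\theta_{\eta_0}=\vartheta(x_1,x_2)$. After a change of sign, we may assume that the first coefficient is positive. Each indicator then has the form $I\{x_1-x_2>b(\eta)\}$, where $b$ is smooth with uniformly bounded gradient. Its product with $\theta_{\eta_0}$ has conditional mean
\[
\int_{b(\eta)}^\infty g(s)\,ds,\qquad g(s)=\int\vartheta(x+s,x)f_1(x+s)f_2(x)\,dx .
\]
Here $0\le g\le C$, and $g$ is continuous because $\vartheta$ is continuous and translation is continuous in $L^1$. The conditional mean is thus differentiable in $\eta$ with uniformly bounded gradient, and dominated convergence applies again. Hence $\Psi$ is differentiable at $\eta_0$.

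It follows that $\Psi(\bar\eta)-\Psi(\eta_0)=\dot\Psi^T(\hat\eta-\eta_0)+o_p(n^{-1/2})$. Combining (\ref{split}), (\ref{plug}) and (T3),
\[
\hat\pi\hat\xi=\pi_0\xi+\bar\psi+\dot\Psi^T(\hat\eta-\eta_0)+o_p(n^{-1/2}).
\]
Subtract $\hat\pi\xi$ and divide by $\hat\pi$ to obtain (\ref{linear}). The normal limit follows from (C4). \hfill$\Box$

\section{Derivation of Proposition 1}

This section is not used in the proof of Theorem 1.

Here $\eta_0=(1,1,0)$. When $\beta,\gamma>0$, both $u_i$ and $r_i$ are strictly increasing in $X_i$, so $H_\eta=0$. Hence $\xi=0$, and $\hat\xi=-R_n(\hat\eta)/\hat\pi$ with probability tending to one. Since $n^{1/2}h\to\infty$, it suffices to show that $R_n(\hat\eta)/h$ has a negative limit in probability.

\medskip\noindent$\bullet$ {\it The weight carried across zero.}
Put $\hat h=h/\hat\beta$, $t_i=|X_i|/\hat h$, and $\rho_i=\sum_{k:Z_k\ne Z_i}w_{ik}$. If $|X_i|>h^{1/2}$, then $\rho_i\le n\exp\{-h/(2\hat h^2)\}=o_p(h)$, so these $\rho_i$ can be ignored.

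The empirical distribution function of $X$ has uniform error $O_p(n^{-1/2})=o_p(h)$. By integration by parts, the sample mean of any function of $X$ differs from its integral under the law of $X$ by at most this error times its total variation. Apply this to the denominator of $\rho_i$ and to its numerator, where the function being averaged has variation at most $2\phi(t_i)$. Uniformly over $-h^{1/2}\le X_i<0$, we obtain
\[
\rho_i=G_p(t_i)+o_p(1)\phi(t_i),\qquad
G_p(t)=\frac{p\,\Phi(-t)}{p\,\Phi(-t)+(1-p)\Phi(t)},
\]
where $\Phi$ is the standard normal distribution function. For $0<X_i\le h^{1/2}$, the same holds with $G_{1-p}$. A second application of the bound gives
\[
\frac1{nh}\sum_{Z_i=0}\rho_i\stackrel{p}{\rightarrow}\lambda_0=(1-p)\int_0^\infty G_p,\qquad
\frac1{nh}\sum_{Z_i=1}\rho_i\stackrel{p}{\rightarrow}\lambda_1=p\int_0^\infty G_{1-p}.
\]
The functions $(1-p)G_p$ and $pG_{1-p}$ have the same numerator. Comparing their denominators shows that $\lambda_0>\lambda_1$ when $p>1/2$.

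\medskip\noindent$\bullet$ {\it Its effect on the remainder.}
In each argument of $\theta$, the smoother replaces $Z_i$ by $1-Z_i$ with weight $\rho_i$. Let $r_i^*$ be the index after this replacement. The terms containing a product $\rho_i\rho_j$ contribute $O_p(h^2)$, so $R_n(\hat\eta)=n^{-1}\sum_i\rho_i\Delta_i+O_p(h^2)$, where
\[
\Delta_i=\frac1{n-1}\Big[\sum_{j:X_j<X_i}\{\theta(r_i^*,r_j)-\theta(r_i,r_j)\}+\sum_{j:X_j>X_i}\{\theta(r_j,r_i^*)-\theta(r_j,r_i)\}\Big].
\]
By consistency and the law of large numbers, $\Delta_i=(1-2Z_i)\Delta+o_p(1)$ uniformly over $|X_i|\le h^{1/2}$, where
\[
\Delta=(1-p)\int_{-1}^0\{\theta(1,x)-\theta(0,x)\}\,dx+p\int_0^1\{\theta(x+1,1)-\theta(x+1,0)\}\,dx .
\]
Neither integral depends on $p$. The second is negative, because $\theta(r,r')=e^r\int_0^1\exp\{-t(e^r+e^{r'})\}\,dt$ is strictly decreasing in $r'$. Thus $\Delta<0$ for $p$ close to one, and
\[
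R_n(\hat\eta)/h\ \stackrel{p}{\rightarrow}\ (\lambda_0-\lambda_1)\Delta<0 ,
\]
as required. \hfill$\Box$

\end{document}
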